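# A SHORT PROOF OF THE INCLUSION THEOREM FOR REGULAR PATTERNS AND CO-REGULAR PATTERNS

Claude

*Autonomous unpublished manuscript*

Abstract. Terada characterized the inclusion $L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)$, for regular patterns and co-patterns over at least five letters, by a finite test set and by a table of syntactic conditions. We give a short proof that starts from the definitions and treats the nine cases of the table together. The compactness theorem of Sato, Mukouchi and Zheng, on which the result depends, is proved along the way by counting the letters in one constant factor of a pattern.

2020 *Mathematics Subject Classification.* 68Q45, 68R15.
*Key words and phrases.* regular pattern, co-pattern, inclusion problem, compactness.

**1 Introduction.** A regular pattern is a string of constants and pairwise distinct variables, and its language arises by filling the variables with nonempty constant strings. Pattern languages go back to Angluin [1]. When variables may repeat, their inclusion problem is undecidable (Jiang et al. [3]). Regular patterns behave much better: over a large enough alphabet, the language of one regular pattern lies in a union of $k$ others only if the pattern is an instance of one of them. This property is called *compactness*. Arimura et al. [2] proved it for $2k+1$ letters. Sato et al. [6] lowered the bound to $2k-1$ for $k\ge3$, and to four for $k=2$.

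Motivated by the learning of decision trees, Terada [8] studied inclusions that also involve co-patterns. His main result [8, Theorem 5.2] is Theorem 4.1 below. Its proof is divided into eight lemmas, and it quotes the compactness theorem together with results on maximal instances from [4, 5]. Two of these lemmas [8, Lemmas 5.5 and 5.9] test a union of three languages on shortest strings only. The quoted form of compactness justifies this for seven or more letters, whereas the theorem is stated for five.

Here we prove the theorem for five letters, without relying on any earlier result. There are two simplifications.

The first concerns compactness. As in [6], we eliminate one variable at a time by substituting one or two letters. To my recollection, the splicing argument in Lemma 3.2(1) and the bound of two letters in Lemma 3.3(1) also occur there. I further recall that Taketa et al. [7] repair an error in [6] by a long case analysis. I have not been able to consult the full text of either paper. In our proof, all the necessary combinatorics follows from one counting argument, Lemma 3.2(2), which I have not seen elsewhere.

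The second concerns the table. Each row says that no *pattern* is a counterexample to the inclusion. A single argument then shortens such a pattern and turns it into a constant string in the test set.

**2 Patterns, Co-Patterns and Maximal Instances.** We use the notation of [8]. Let $\Sigma$ be a finite alphabet of *letters*, or *constants*, and let $X$ be an infinite set of variables disjoint from it. All patterns are regular: they are nonempty strings over $\Sigma\cup X$ with no repeated variable, taken up to renaming of variables. They form the set $\mathcal{RP}$. The length of $p$ is $l_p$, and $\chi_n=x_1\cdots x_n$.

We write $r\preceq p$, and call $r$ an *instance* of $p$, if $r=p\theta$ for a substitution $\theta$ of nonempty strings for variables. This is a partial order, and $r\preceq p$ implies $l_r\ge l_p$. Put

$$L(p)=\{w\in\Sigma^+\mid w\preceq p\},\qquad S_i(p)=\{w\in L(p)\mid l_w\le i\,l_p\}.$$

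For a set $P$ of patterns, $L(P)$ and $S_i(P)$ are the corresponding unions. Each pattern $p\notin X^+$ has a *co-pattern* $p^c$, with $l_{p^c}=l_p$ and

$$L(p^c)=\{w\in\Sigma^+\mid w\not\preceq p,\ l_w\ge l_p\}.$$

The set of all patterns and co-patterns is $\mathcal{JRP}$.

An *instance of a set* $P$ is a common instance of its members. The $\preceq$-maximal instances form the set $\mathrm{mi}\,P$, and those among them of length less than $n$ form $\mathrm{mi}_{<n}P$. The least length in $\mathrm{mi}\,\{p_1,p_2\}$ is $l_{p_1,p_2}$, read as $\infty$ if the set is empty. Finally, $P\sqsubseteq Q$ means that each member of $P$ is an instance of some member of $Q$. In particular, $P\sqsubseteq\emptyset$ means $P=\emptyset$.

The next two lemmas are variants of results of Mukouchi [4] and of Sato and Mukouchi [5], respectively.

**Lemma 2.1** *Every instance of $P$ is an instance of a member of $\mathrm{mi}\,P$. Hence $\mathrm{mi}\,P\sqsubseteq Q$ holds if and only if every instance of $P$ is an instance of a member of $Q$. The same is true for $\mathrm{mi}_{<n}P$ and instances of length less than $n$.*

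*Proof.* If $r\preceq r'$, then $r'$ is no longer than $r$. So only finitely many instances of $P$ lie above a given one, and we take a maximal one among them. The equivalences follow by transitivity. ∎

**Lemma 2.2** *Let $r$ be an instance of a finite, possibly empty, set $P$, and let $n\ge\sum_{p\in P}l_p$ be a positive integer. Then $P$ has an instance $r'$ with $r\preceq r'$ and $l_{r'}=\min\{n,l_r\}$.*

*Proof.* We may assume $n<l_r$. For each $p\in P$, an equation $r=p\theta$ divides $r$, by $l_p-1$ cuts, into the images of the symbols of $p$. Make all these cuts at once, and add further cuts until there are exactly $n$ nonempty pieces. Replace each piece of length at least two by a new variable. The result $r'$ has length $n$, and $r\preceq r'$. The image of a constant of $p$ is a piece that was kept, and the image of a variable of $p$ is a nonempty run of pieces. Thus $r'\preceq p$. ∎

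**3 Inclusion Problem for Patterns.** We begin with inclusions

$$L(r)\subseteq L(q_1)\cup\cdots\cup L(q_k),$$

in which no co-pattern occurs.

**Theorem 3.1 (Sato et al. [6])** *Let $Q$ be a set of $k\ge0$ patterns, and let $r$ be a pattern that is an instance of none of them.*

*(1) If $\sharp\Sigma\ge2k+1$, then $S_1(r)\not\subseteq L(Q)$.*

*(2) If $\sharp\Sigma\ge\max\{2k-1,4\}$, then $S_2(r)\not\subseteq L(Q)$.*

Two lemmas prepare the proof. Fix a pattern $r=\alpha x\beta$, where $x$ is a variable and $\alpha,\beta$ may be empty, and fix a pattern $q$ with $r\not\preceq q$. Write $q[i]$ for the $i$-th symbol of $q$, and $q[i..j]$ for $q[i]\cdots q[j]$.

A *filler* is a constant string of length one or two. We say that $q$ *accepts* the filler $w$ if $\alpha w\beta\preceq q$. For each accepted $w$, fix a substitution $\theta_w$ with $q\theta_w=\alpha w\beta$. The *span* $[s_w,t_w]$ of $w$ is the interval of positions of $q$ whose images meet the displayed occurrence of $w$. It has at most $l_w$ positions, and any constant in it is a letter of $w$.

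For accepted fillers, write $u\lhd w$ if $t_u\le s_w$. This relation is transitive. Since spans have at most two positions, two accepted fillers are comparable unless they have the same span of two positions. In particular, an accepted letter is comparable with every accepted filler.

**Lemma 3.2** *Let $u,v,w$ be accepted fillers.*

*(1) If $u\lhd w$, then $q[t_u..s_w]$ contains no variable.*

*(2) If $u\lhd v\lhd w$, then each letter of $v$ is the last letter of $u$ or the first letter of $w$.*

*Proof.* (1) Suppose $q=q'zq''$ with a variable $z$ at a position in $[t_u,s_w]$. Then $q'\theta_w$ is a prefix of $\alpha$, and $q''\theta_u$ is a suffix of $\beta$. As $q$ is regular, we may apply $\theta_w$ to $q'$, apply $\theta_u$ to $q''$, and send $z$ to the remaining part of $r$, which contains $x$. This gives $r\preceq q$, a contradiction.

(2) Let $a$ be the last letter of $u$ and $b$ the first letter of $w$. By (1), $q[t_u]=a$ and $q[s_w]=b$. If $t_u=s_w$, this position is the whole span of $v$, so $v=a$.

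Otherwise $q[t_u..s_w]=aMb$ with $M\in\Sigma^*$. Applying $\theta_u$ shows that $M$ is a prefix of $\beta$, and applying $\theta_w$ shows that $M$ is a suffix of $\alpha$. The span of $v$ lies in $[t_u,s_w]$, so applying $\theta_v$ gives

$$aMb=\alpha'v\beta',$$

where $\alpha'$ is a suffix of $\alpha$ and $\beta'$ is a prefix of $\beta$. Since $l_v\le2$, we have $|M|\le|\alpha'|+|\beta'|$. Split $M=M_1M_2$ with $|M_1|\le|\beta'|$ and $|M_2|\le|\alpha'|$. Then $M_1$ is a prefix of $\beta'$ and $M_2$ is a suffix of $\alpha'$. Therefore

$$M_2\,v\,M_1\quad\text{is a factor of}\quad a\,M_1M_2\,b.$$

A letter of $v$ other than $a$ and $b$ would occur more often on the left than on the right. ∎

**Lemma 3.3** *(1) If one of three accepted fillers is a single letter, then two of the three have a letter in common. In particular, $q$ accepts at most two letters.*

*(2) If $q$ accepts distinct letters $a\lhd b$, and $d\in\Sigma-\{a,b\}$, then $q$ accepts neither $ad$ nor $db$.*

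*Proof.* (1) If the three fillers are pairwise comparable, arrange them in a chain and apply Lemma 3.2(2). Otherwise two of them have the same span $[s,s+1]$. The single letter is comparable with these, so $q[s]$ or $q[s+1]$ is a constant by Lemma 3.2(1). That constant occurs in both.

(2) Suppose $v=ad$ is accepted. Then $v\lhd a\lhd b$, or $a\lhd v\lhd b$, or $a\lhd b\lhd v$. Lemma 3.2(2) gives, respectively, $a\in\{d,b\}$, or $d\in\{a,b\}$, or $b=a$. All three are false. The filler $db$ is symmetric. ∎

*Proof of Theorem 3.1.* We replace the variables of $r$ one at a time, so that the current pattern is never an instance of a member of $Q$. It therefore suffices, for $r=\alpha x\beta$, to find a filler that no member of $Q$ accepts, and in case (1) to find one of length one.

At most $2k$ letters are accepted by members of $Q$. This proves (1).

For (2), we may assume that every letter is accepted. Assign each letter to one member of $Q$ that accepts it. No member receives more than two letters, and $\sharp\Sigma\ge2k-1$. So each member receives exactly two, with at most one exception, which receives one. Since $\sharp\Sigma\ge4$, there are two members $q_1,q_2$ that receive two letters each. Name the letters of $q_i$ so that $a_i\lhd b_i$ with respect to $q_i$, and consider the fillers

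$$a_1b_2\quad\text{and}\quad a_2b_1.$$

By Lemma 3.3(2), $q_1$ and $q_2$ accept neither. By Lemma 3.3(1), any other member with two assigned letters accepts neither, and the exceptional member accepts at most one. Hence one of the two fillers is accepted by no member of $Q$. ∎

**4 Inclusion Problem for Patterns and Co-Patterns.** We now turn to

$$L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)\qquad(\pi_1,\pi_2,\tau_1,\tau_2\in\mathcal{JRP}).$$

Call the problem *plain* if $\pi_1,\pi_2\in\mathcal{RP}$, and *mixed* otherwise. Put $l=\max\{l_{\pi_1},l_{\pi_2}\}$. The test sets of [8] are

$$T_i(\pi_1,\pi_2)=\begin{cases}S_i(\mathrm{mi}\,\{\pi_1,\pi_2\})&\text{in the plain case,}\\ \{w\in L(\pi_1)\cap L(\pi_2)\mid l_w\le i\,l\}&\text{in the mixed case.}\end{cases}$$

**Theorem 4.1 (Terada [8, Theorem 5.2])** *Let $\sharp\Sigma\ge5$. In the mixed case, assume $l_{\tau_1},l_{\tau_2}\le l$. Then the following are equivalent:*

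*(1) $T_4(\pi_1,\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)$;*

*(2) $L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)$;*

*(3) the conditions in the appropriate row of Table 1 hold.*

| Row | $\pi_1,\pi_2$ | $\tau_1,\tau_2$ | Conditions |
|---|---|---|---|
| 1 | $p_1,p_2$ | $q_1,q_2$ | $\mathrm{mi}\,\{p_1,p_2\}\sqsubseteq\{q_1,q_2\}$ |
| 2 | $p_1,p_2$ | $q_1,q_2^c$ | $\mathrm{mi}\,\{p_1,p_2,q_2\}\sqsubseteq\{q_1\}$, $\ \mathrm{mi}_{<l_{q_2}}\{p_1,p_2\}\sqsubseteq\{q_1\}$, $\ \min\{l_{q_1},l_{q_2}\}\le l_{p_1,p_2}$ |
| 3 | $p_1,p_2$ | $q_1^c,q_2^c$ | $\mathrm{mi}\,\{p_1,p_2,q_1,q_2\}=\emptyset$, $\ \mathrm{mi}_{<l_{q_2}}\{p_1,p_2,q_1\}=\emptyset$, $\ l_{q_1}\le l_{p_1,p_2}$ |
| 4 | $p_1,p_2^c$ | $q_1,q_2$ | $\mathrm{mi}\,\{p_1,\chi_{l_{p_2}}\}\sqsubseteq\{p_2,q_1,q_2\}$ |
| 5 | $p_1,p_2^c$ | $q_1,q_2^c$ | $\mathrm{mi}\,\{p_1,q_2,\chi_{l_{p_2}}\}\sqsubseteq\{p_2,q_1\}$ |
| 6 | $p_1,p_2^c$ | $q_1^c,q_2^c$ | $\mathrm{mi}\,\{p_1,q_1,q_2,\chi_{l_{p_2}}\}\sqsubseteq\{p_2\}$ |
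| 7 | $p_1^c,p_2^c$ | $q_1,q_2$ | $q_1\in X^+$ or $q_2\in X^+$ |
| 8 | $p_1^c,p_2^c$ | $q_1,q_2^c$ | $\mathrm{mi}\,\{q_2,\chi_l\}\sqsubseteq\{p_1,p_2,q_1\}$ |
| 9 | $p_1^c,p_2^c$ | $q_1^c,q_2^c$ | $\mathrm{mi}\,\{q_1,q_2,\chi_l\}\sqsubseteq\{p_1,p_2\}$ |

Table 1: Syntactic conditions, up to the order within each pair. In row 3 the indices are chosen so that $l_{q_1}\le l_{q_2}$.

To treat all rows together, sort the underlying patterns into three sets:

$$P=\{\pi_1,\pi_2\}\cap\mathcal{RP},\qquad C=\{q\mid q^c\in\{\tau_1,\tau_2\}\},$$

$$N=\{p\mid p^c\in\{\pi_1,\pi_2\}\}\cup(\{\tau_1,\tau_2\}\cap\mathcal{RP}).$$

Then $\sharp P+\sharp C+\sharp N\le4$. Call a pattern $r$ a *witness* if

- (a) $r$ is an instance of $P$, and $l_r\ge l$;
- (b) $r\not\preceq q$ for every $q\in N$;
- (c) $r\preceq q$ for every $q\in C$ with $l_q\le l_r$.

By the definition of co-pattern languages, the witnesses without variables are exactly the strings of $L(\pi_1)\cap L(\pi_2)$ outside $L(\tau_1)\cup L(\tau_2)$. In the mixed case, the members of $C$ have length at most $l$. There, given (a), condition (c) just says that $r$ is an instance of $C$.

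**Lemma 4.2** *Statement (3) holds if and only if there is no witness.*

*Proof.* We read the table by means of Lemma 2.1.

In the mixed case, there is no witness if and only if

$$\mathrm{mi}\,(P\cup C\cup\{\chi_l\})\sqsubseteq N.$$

This is the condition in rows 8 and 9. It is also the condition in rows 4–6, because $\{p_1,\chi_l\}$ and $\{p_1,\chi_{l_{p_2}}\}$ have the same instances. In row 7 it says that $\chi_l$ is an instance of one of $p_1,p_2,q_1,q_2$. These have length at most $l$, and $p_1,p_2\notin X^+$, so this means $q_1\in X^+$ or $q_2\in X^+$.

In the plain case, (a) says that $r$ is an instance of $\{p_1,p_2\}$, and row 1 is immediate.

In row 2, such an instance is a witness exactly when $r\not\preceq q_1$ and either $r\preceq q_2$ or $l_r<l_{q_2}$. The first two conditions say that these two kinds of witness do not exist. The third follows from the second, since a member of $\mathrm{mi}\,\{p_1,p_2\}$ then has length at least $l_{q_2}$ or is an instance of $q_1$.

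In row 3, such an instance is a witness exactly when it is an instance of $\{q_1,q_2\}$, or an instance of $q_1$ shorter than $q_2$, or shorter than $q_1$. The three conditions say that these three kinds of witness do not exist. ∎

**Lemma 4.3** *If there is a witness, then $T_4(\pi_1,\pi_2)$ contains one.*

*Proof.* Let $r$ be a witness. Choose an instance $r_0$ of $P$ with $r\preceq r_0$, as follows. In the plain case, take $r_0\in\mathrm{mi}\,P$ by Lemma 2.1. In the mixed case $\sharp P\le1$, so Lemma 2.2 allows us to take $l_{r_0}=l$. In both cases, any witness in $S_4(r_0)$ belongs to $T_4(\pi_1,\pi_2)$.

*Shortening.* Every pattern $r'$ with $r\preceq r'\preceq r_0$ satisfies (a) and (b). Suppose that $r'$ violates (c) for some $q\in C$. Then $l_q\le l_{r'}\le l_r$, so $r\preceq q$. By Lemma 2.2, we can replace $r'$ by an instance $r''$ of $\{r',q\}$ with $r\preceq r''$ and $l_{r''}\le2l_{r'}$. Start from $r_0$ and repeat this step. Each $q\in C$ is used at most once, so we reach a witness $r_1\preceq r_0$ with

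$$l_{r_1}\le2^{\sharp C}\,l_{r_0}.$$

*Filling.* Every string $w\in L(r_1)-L(N)$ satisfies (a) and (b). It also inherits (c) from $r_1$ if $l_w=l_{r_1}$ or if the problem is mixed.

If $\sharp N\le2$, Theorem 3.1(1) gives such a $w$ with $l_w=l_{r_1}\le4l_{r_0}$.

If $\sharp N=3$, the problem is mixed and $\sharp C\le1$. Theorem 3.1(2) gives such a $w$ with $l_w\le2l_{r_1}\le4l_{r_0}$.

If $\sharp N=4$, then $P=C=\emptyset$. By (a) and (b), each member of $N$ of length at most $l$ contains a constant. Pick one constant from each, and let $b$ be a letter that was not picked. Then $b^l$ is a witness in $T_4(\pi_1,\pi_2)$. ∎

*Proof of Theorem 4.1.* If (3) holds, there is no witness by Lemma 4.2, so (2) holds. Clearly (2) implies (1). If (3) fails, Lemmas 4.2 and 4.3 give a witness in $T_4(\pi_1,\pi_2)$, so (1) fails. ∎

The same proof covers the problems with a single language on one side, which [8] treats separately over four letters.

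**Corollary 4.4** *In Theorem 4.1, the assumption $l_{\tau_j}\le l$ is needed only for co-patterns $\tau_j$, provided that row 7 is read as "$q_j\in X^+$ and $l_{q_j}\le l$ for some $j$". If $\pi_1=\pi_2$ or $\tau_1=\tau_2$, then $\sharp\Sigma\ge4$ suffices. If $\tau_1=\tau_2$, then moreover $T_4$ may be replaced by $T_2$.*

*Proof.* For $\tau_j\in\mathcal{RP}$, the length assumption was used only in reading row 7.

If $\pi_1=\pi_2$ or $\tau_1=\tau_2$, then $\sharp P+\sharp C+\sharp N\le3$. Apply the three filling arguments to $\sharp N\le1$, $\sharp N=2$ and $\sharp N=3$, respectively. Four letters suffice for each. In the middle case the problem may now be plain, but then $C=\emptyset$ and (c) is vacuous.

If $\tau_1=\tau_2$, then $\sharp C\le1$, and the witness obtained has length at most $2l_{r_0}$ unless $\sharp N=2$ and $\sharp C=1$. In that case $P=\emptyset$ and $r$ is an instance of $C$. By Lemma 2.2 we may choose $r_0$, of length $l$, to be an instance of $C$ as well. Then $r_1=r_0$, and the bound $2l_{r_0}$ holds again. ∎

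This recovers Theorems 3.2 and 4.1 of [8], apart from three table entries that need correction. Row 4 of Table 1 in [8] omits the condition $\mathrm{mi}_{<l_{q_2}}\{p,q_1\}=\emptyset$: for $p=q_1=ax$ and $q_2=bxy$, the printed conditions hold but $aa$ violates the inclusion. The last two rows of Table 2 in [8] need the assumption $l_q\le l$: for $p_2=ax$ and $q=axy$, with $p_1=bx$ and $p_1=ax$ respectively, the printed conditions hold but $bb$ violates the inclusion.

## References

[1] D. Angluin, *Finding patterns common to a set of strings*, Journal of Computer and System Sciences, **21** (1980) 46–62.

[2] H. Arimura, T. Shinohara, and S. Otsuki, *Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data*, in Proceedings of STACS 94, Lecture Notes in Computer Science, **775** (1994).

[3] T. Jiang, A. Salomaa, K. Salomaa, and S. Yu, *Decision problems for patterns*, Journal of Computer and System Sciences, **50** (1995) 53–63.

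[4] Y. Mukouchi, *Characterization of pattern languages*, IEICE Transactions on Information and Systems, **E75-D** (1992) 420–425.

[5] M. Sato and Y. Mukouchi, *Learning of languages generated by patterns from positive examples*, Scientiae Mathematicae Japonicae, **8** (2003) 479–485.

[6] M. Sato, Y. Mukouchi, and D. Zheng, *Characteristic sets for unions of regular pattern languages and compactness*, Lecture Notes in Artificial Intelligence, **1501** (1998) 220–233.

[7] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Miyahara, *Compactness of finite unions of regular patterns and regular patterns without adjacent variables* (cited from memory; details not verified).

[8] M. Terada, *Inclusion problems of languages generated by regular patterns and co-regular patterns*, revised version of December 1, 2004.
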